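\documentclass[aps,prx,onecolumn,10pt]{revtex4-2}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}[lemma]{Corollary}
\newtheorem{proposition}[lemma]{Proposition}
\newtheorem*{theorem*}{Universality Theorem}
\newcommand{\F}{\mathbb{F}_2}
\newcommand{\ket}[1]{|#1\rangle}
\newcommand{\bra}[1]{\langle #1|}
\newcommand{\eps}{\varepsilon}

\begin{document}

\title{Linear oscillator networks provide universal reservoir computing\\ with quantum input and quantum output}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We prove a universality theorem for reservoir computing in which both the input and the output are streams of quantum systems. The reservoir is a passive network of beam splitters and delay lines, and only a memoryless encoder and a memoryless readout depend on the task. These devices approximate every causal, time-invariant quantum process with fading memory, uniformly in time and over all input states, entangled ones included. The approximation holds in a single run, without latency, feedback or pre-shared entanglement. Conversely, every stable network realizes a process of this kind. We also prove that two features of the theory for classical data are lost: the encoder has to be trained along with the readout, and it cannot always be Gaussian. The proof rests on a result of independent interest. Every joint operation of two parties can be approximated by local encodings, one non-adaptive Clifford circuit and local decodings, with no shared resource state.
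\end{abstract}

\maketitle

\section{Introduction}

Reservoir computing (RC) processes a time series by driving a fixed dynamical system with it and training a memoryless function of the response \cite{maass,jaeger}. Its theoretical justification is that memory and nonlinearity can be separated. By the theorem of Boyd and Chua, a linear system followed by a static nonlinear readout approximates any filter with fading memory \cite{boyd,grigoryeva}.

Quantum systems can serve as reservoirs \cite{fujii}. Nokkala \emph{et al.} showed that networks of quantum harmonic oscillators are universal when a classical signal is encoded in Gaussian states \cite{source}. Universality is also known for spin systems, circuits with feedback and monitored linear networks \cite{chen,sannia,gonon,benavoli}. All these theorems concern classical inputs and outputs, and Ref.~\cite{source} ends by pointing to the absence of a corresponding theory for quantum output. Later work has treated static quantum gates \cite{ghosh} and the extraction of classical information from quantum time series \cite{tran,coll}. Closest to our setting, Nokkala trained oscillator networks to delay, equalize and entangle streams of quantum states \cite{online}, tasks that are solved there by linear transformations of the modes. To our knowledge, no universality theorem has been obtained for reservoirs that turn one quantum stream into another.

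The classical proof gives no guidance here. It copies each input to all the later readouts that need it, and it combines outputs by multiplying them. Neither step is available for unknown quantum states. Consider the task of applying a controlled-controlled-$Z$ gate to every three consecutive qubits of a stream and releasing the qubits in order, two steps late. An encoder sees only one input qubit. A readout that kept any information about its neighbors would destroy their coherence. The only place where the qubits can meet is the reservoir, and a linear reservoir does not multiply inputs from different times \cite{source} (see also Ref.~\cite{bottleneck}).

Here we show that memory and nonlinearity can nevertheless be separated for quantum data. An explicit family of passive linear networks, placed between a memoryless encoder and a memoryless readout, approximates every causal, time-invariant quantum process with fading memory. The device releases the actual output systems, one per step, so no ensemble of copies is needed and all measurement back-action is accounted for.

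Two bodies of work outside RC are related to the proof. In non-local quantum computation, interactions between parties are replaced by local operations and one round of communication \cite{vaidman,beigi}, even under general causal constraints \cite{dolev}. Those protocols consume entanglement shared in advance, which memoryless encoders do not have. In classical cryptography, an additive randomized encoding lets parties without shared randomness reveal a function of their inputs, and nothing more, through the sum of their messages \cite{halevi}. Bitansky \emph{et al.} recently showed that every function has one with statistical security \cite{bitansky}. Our main lemma is a coherent counterpart of their result, and we borrow the plan of building a gadget that leaks information and then hiding the leak by secret sharing. The gadget itself has to be different. A classical party may throw its randomness away, whereas ours is entangled with the data and must be erased by the linear network.

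\section{Results}

We define the model in Sect.~\ref{sec:model} and the target processes in Sect.~\ref{sec:filters}. Universality is stated in Sect.~\ref{sec:univ}, and the mechanism behind it is described in Sect.~\ref{sec:mech}. Sect.~\ref{sec:nogo} shows that two resources used by the theorem are necessary. Complete proofs are given in Methods.

\subsection{The model}\label{sec:model}

At each step $k\in\mathbb Z$ a $d$-level system $I_k$ arrives and a $d'$-level system $O_k$ must be released. The inputs may be entangled with each other and with an external reference.

A channel $\mathcal E$, the \emph{encoder}, maps $I_k$ to a finite-energy state of finitely many ancillary modes with quadratures $\mathbf x^A_k$. These interact with the reservoir modes $\mathbf x^R$ through a fixed symplectic matrix, as in Refs.~\cite{source,online}:
\begin{equation}
\begin{pmatrix}\mathbf x^R_k\\ \mathbf x^{\rm out}_k\end{pmatrix}
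=\begin{pmatrix}\mathbf A&\mathbf B\\ \mathbf C&\mathbf D\end{pmatrix}
\begin{pmatrix}\mathbf x^R_{k-1}\\ \mathbf x^A_k\end{pmatrix}.
\label{eq:model}
\end{equation}
A channel $\mathcal D$, the \emph{readout}, maps the outgoing ancillary modes $\mathbf x^{\rm out}_k$ to $O_k$. The same two channels act at every step. They have no memory and do not know $k$, and their different uses share neither randomness nor entanglement. Nothing is fed back from the reservoir or the readout to the encoder.

In Ref.~\cite{source} the symplectic matrix is generated, during a fixed interaction time, by
\begin{equation}
H=\tfrac12\mathbf p^\top\mathbf p+\tfrac12\mathbf q^\top(\boldsymbol\Delta_\omega^2+\mathbf L)\mathbf q,
\label{eq:ham}
\end{equation}
with $\boldsymbol\Delta_\omega$ the diagonal matrix of frequencies and $\mathbf L$ the Laplacian of the couplings.

We work mainly with a passive network $\mathcal R_n$ made of $n$ identical lanes and $n$ modes that pass straight through. In each lane, one mode is delayed by one step and mixed with a fresh mode on a balanced beam splitter. One of the two resulting modes is phase shifted by $\pi/2$. Each of them is then divided into $n$ equal parts by an interferometer with a real matrix, and the parts leave after delays $0,1,\dots,n-1$. The spare interferometer ports count as ancillary modes. The network contains no loop, so $\mathbf A$ is nilpotent.

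\subsection{Quantum filters with fading memory}\label{sec:filters}

Following Kretschmann and Werner \cite{kw}, we describe a process by its action on observables. For an interval $K\subseteq\mathbb Z$, let $\mathfrak A_K$ be the norm closure of the operators that act on finitely many inputs $I_k$ with $k\in K$. Define $\mathfrak B_K$ in the same way for the outputs. A \emph{fading memory quantum filter} is a unital completely positive map
\begin{equation}
\Phi:\mathfrak B_{\mathbb Z}\to\mathfrak A_{\mathbb Z}
\end{equation}
that commutes with the time shift and is causal, meaning $\Phi(\mathfrak B_{(-\infty,k]})\subseteq\mathfrak A_{(-\infty,k]}$.

Fading memory is contained in the requirement that $\Phi$ take values in $\mathfrak A_{\mathbb Z}$. To see this, let $\mathbb E_s$ evaluate all inputs before step $s$ in the state $\ket0$. Then $\mathbb E_s(a)\to a$ as $s\to-\infty$ for every $a\in\mathfrak A_{\mathbb Z}$. Since $\mathfrak B_{[1,w]}$ is finite dimensional,
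\begin{equation}
\delta_w(m):=\sup_{s\le -m}\big\|(\Phi-\mathbb E_s\Phi)|_{\mathfrak B_{[1,w]}}\big\|_{\rm cb}\longrightarrow0\qquad(m\to\infty).
\end{equation}
In words, replacing the remote past by blanks hardly changes the present outputs. No rate of forgetting and no bound on the memory dimension is assumed. The class contains every finite-dimensional quantum recurrent network that forgets its initial state uniformly over inputs. It also contains the classical fading memory filters on finite alphabets, and the filters with only a quantum input or only a quantum output.

We compare two filters by
\begin{equation}
D_w(\Phi,\Psi)=\big\|(\Phi-\Psi)|_{\mathfrak B_{[1,w]}}\big\|_{\rm cb}.
\end{equation}
This is the diamond distance between the channels from the whole input history to $w$ consecutive outputs. By time invariance it is the same wherever the window is placed. The case $w=1$ corresponds to the uniform error of classical RC, and larger $w$ also tests the correlations and entanglement among outputs.

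\subsection{Universality for quantum time series}\label{sec:univ}

The spectral radius condition of Ref.~\cite{source} remains sufficient for the echo state and fading memory properties.

\begin{lemma}\label{lem:stable}
If $\rho(\mathbf A)<1$, then for every encoder and readout the model \eqref{eq:model} realizes a fading memory quantum filter. The filter does not depend on the finite-energy initial state of the reservoir.
\end{lemma}

Our main result is the converse.

\begin{theorem*}
Let $\Phi$ be a fading memory quantum filter, let $w\ge1$ and let $\eps>0$. There are an integer $n$, an encoder and a readout such that the filter $\Psi$ they realize with the reservoir $\mathcal R_n$ satisfies
\[
D_w(\Phi,\Psi)\le\eps .
\]
The size $n$ depends only on $d,d',w,\eps$ and on an integer $m\ge0$ with $\delta_w(m)\le\eps/2$. In place of $\mathcal R_n$ one may use a network with Hamiltonian \eqref{eq:ham}, real couplings of either sign and $\rho(\mathbf A)<1$, which depends only on the same data.
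\end{theorem*}

One reservoir therefore serves all filters that forget at a given rate. A limit of fading memory filters in all the distances $D_w$ is again such a filter, because $\mathfrak A_{\mathbb Z}$ is complete. Together with Lemma~\ref{lem:stable}, the theorem thus identifies exactly the processes that stable linear reservoirs can approximate.

\subsection{How a linear network mediates nonlinear operations}\label{sec:mech}

On suitably encoded qubits, each lane of $\mathcal R_n$ performs a Bell measurement between consecutive steps. This teleports a memory register from one use of the encoder to the next, but it leaves a uniformly random Pauli error that only the readouts learn. Such errors can be tracked through Clifford gates. For other gates the usual remedy is to adapt later operations to earlier outcomes \cite{gc}, and our model forbids this.

We proceed through an intermediate class of operations. Call an isometry $W$ between qubit registers \emph{separating} if the vectors $W\ket x$, for different bit strings $x$, have disjoint supports in the computational basis. Permutations of basis states and preparations of fixed states are separating, and the class is closed under composition and tensor products. Up to local bases and an extra entangled state, it contains approximations to every isometry.

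\begin{lemma}\label{lem:sep}
Let $V:X\to B\otimes M$ be an isometry between qubit registers and let $\eps>0$. There are qubit registers $B',M'$, a unit vector $\eta\in B'\otimes M'$, unitaries $U$ on $BB'$ and $U'$ on $MM'$, and a separating isometry $W$ such that
$\|(U\otimes U')W-V\otimes\eta\|\le\eps$.
\end{lemma}

This follows quickly from known results on instantaneous measurements. The next lemma is the main new step. A \emph{stabilizer operation} consists of a fixed Clifford unitary, a computational basis measurement of a fixed set of qubits, a Pauli correction that is an arbitrary function of the outcomes, and the discarding of a fixed set of qubits. We identify an isometry with the channel it defines.

\begin{lemma}\label{lem:key}
Let $W:X_1\otimes X_2\to Y$ be separating and let $\eps>0$. There are separating isometries $E_1$ on $X_1$ and $E_2$ on $X_2$, and a stabilizer operation $\mathcal C$, such that
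\[
\|\mathcal C\circ(E_1\otimes E_2)-W\|_\diamond\le\eps .
\]
\end{lemma}

Because $E_1$ and $E_2$ are again separating, they can be absorbed into the gates that produced $X_1$ and $X_2$, and the lemma can be applied to those gates in turn. In a circuit of finite depth, this pushes all nonlinearity back to the individual inputs. We obtain a finite depth without breaking time invariance by restarting the target filter at rare random times.

The two lemmas also have a consequence that does not involve time series.

\begin{corollary}\label{cor}
Every channel from two senders to two receivers, each holding a qubit register, is a diamond norm limit of channels of the following form: a local isometry at each sender, one Clifford unitary, and a local channel at each receiver. No state is shared in advance.
\end{corollary}

\begin{proof}
Dilate the channel to an isometry and assign the environment to the second receiver. Apply Lemma~\ref{lem:sep} and then Lemma~\ref{lem:key}. Copy the qubits that are to be measured to both receivers with CNOT gates. Each receiver measures its copy, applies its part of the Pauli correction, applies $U$ or $U'$, and discards the extra systems.
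\end{proof}

\subsection{What the encoder must do}\label{sec:nogo}

For classical data it is enough to train the readout, and Gaussian states suffice for the encoding \cite{source}. The corresponding statements for quantum data fail, whatever the size of the reservoir.

\begin{proposition}\label{prop:nogo}
(a) Fix any reservoir and any encoder of qubits. For at least one of the identity filter and the one-step delay, every readout has error $D_1\ge1/2$.

(b) Let each input be a mode containing at most one photon. Let $\Phi$ measure the photon numbers $n_k$ and output $(n_k,n_{k-1})$ at step $k$. If the encoder is a Gaussian channel on the input mode, then every reservoir and every readout have error $D_1>0.009$.
\end{proposition}

\section{Discussion}

We have shown that a linear reservoir with memoryless processing at its two ends is universal for quantum time series. This gives a quantum counterpart of the Boyd--Chua theorem and settles the approximation part of the question about quantum output raised in Ref.~\cite{source}. No trained element lies inside a loop, so the echo state property holds however the encoder and readout are chosen. Proposition~\ref{prop:nogo} marks the difference from classical RC. Since quantum data cannot be copied, the decision where to send them must be taken before they enter the reservoir, and in general it takes a non-Gaussian operation.

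Corollary~\ref{cor} may be useful for quantum networks. It shows that a central node restricted to a fixed Clifford circuit can mediate any operation between users who share nothing beforehand. In this sense such a node can replace the entanglement consumed in non-local quantum computation.

The theorem concerns what can be represented, and it has clear limits. Our construction composes several exponential overheads, and the resulting sizes are far from practical. It uses many ancillary modes per step, where Ref.~\cite{source} uses one, and it assumes lossless components. It does not say how to learn the encoder from examples. Natural next questions are which filters admit reservoirs of polynomial size, and whether random networks can replace $\mathcal R_n$, as they do for the linear tasks of Ref.~\cite{online}.

\section{Methods}

Sections~\ref{m:parity}--\ref{m:key} prove Lemma~\ref{lem:key}. Sections~\ref{m:circuit}--\ref{m:spring} prove Lemmas~\ref{lem:stable} and~\ref{lem:sep} and the Universality Theorem. Section~\ref{m:nogo} proves Proposition~\ref{prop:nogo}. Arithmetic on bit strings is modulo 2.

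\subsection{Parity protocols}\label{m:parity}

Two parties hold registers with basis strings $v_1$ and $v_2$, and we write $v=(v_1,v_2)$. In a \emph{parity protocol}, party $i$ first adds qubits by an isometry
\begin{equation}
\ket{v_i}\mapsto\ket{v_i}\ket{\alpha_{i,v_i}},
\label{eq:add}
\end{equation}
where the unit vectors $\alpha_{i,v_i}$ are arbitrary. Let $r$ be the basis string of all added qubits. A fixed linear function $\tau(v,r)$, the \emph{record}, is then measured projectively. This requires only CNOT gates and measurements of fresh qubits. We write $K_\tau$ for the Kraus operator of the whole protocol belonging to the record $\tau$.

The isometries \eqref{eq:add} are separating, and they commute with the measurement of any function of the existing bits. Hence two parity protocols in succession form a single parity protocol, even if the second uses the qubits added by the first.

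The added qubits must eventually be erased. Call an isometry an \emph{attachment} if it has the form
\begin{equation}
J\ket v=\ket v\sum_s\zeta_s\ket{\Lambda v+s},
\end{equation}
with $\Lambda$ linear and $\zeta$ a unit vector independent of $v$. We use three properties.

\begin{itemize}
\item[(A1)] An attachment to $v$ followed by an attachment to $(v,r)$ is an attachment to $v$. Attachments commute with operators diagonal in $v$.
\item[(A2)] Measuring the attached qubits in the $X$ basis, with outcome $\theta$, multiplies $\ket v$ by a constant times $(-1)^{\theta\cdot\Lambda v}$. An attachment can thus be erased at the price of a known Pauli operator.
\item[(A3)] If $r$ is added in uniform superposition and a linear function $Mv+M'r$ is measured, the Kraus operator is a multiple of $J\Pi$. Here $J$ is an attachment and $\Pi$ projects onto those $v$ for which some $r$ gives the observed outcome.
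\end{itemize}
The first two follow by substitution. For the third, note that the solutions $r$, when they exist, form a coset of $\ker M'$ with a representative that is affine in $v$.

We call a function $f(v)$ \emph{accessible} if for every $\eps>0$ there is a parity protocol with a set of \emph{good} records such that every input state gives a good record with probability at least $1-\eps$, and
\begin{equation}
K_\tau=\kappa_\tau J_\tau\Pi_\tau\qquad\text{for every good }\tau.
\end{equation}
Here $\kappa_\tau$ is a scalar, $J_\tau$ is an attachment and $\Pi_\tau$ projects onto one level set of $f$. Such a protocol measures $f$ and preserves superpositions within each level set. Linear functions are accessible. The following is a first nonlinear example.

\begin{lemma}\label{lem:cross}
Let party 1 hold bits $a,u$ and let party 2 hold a bit $b$. Then $\big(a+b,\ (a+b)a,\ (a+b)u\big)$ is accessible.
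\end{lemma}

\begin{proof}
A \emph{line} is a row or a column of a $Q\times Q$ array. Party 1 takes a row if $a=0$ and a column if $a=1$. Party 2 takes a column if $b=0$ and a row if $b=1$. Party $i$ adds a pair $(e_i,P_i)$, where $e_i\in\F^{2Q}$ has a single 1 that names its line and $P_i\in\F^{Q\times Q}$ vanishes off that line. The pair is in uniform superposition over its $Q2^Q$ possible values. The record is
\[
\big(a+b,\ \ e_1+e_2,\ \ P_1+P_2,\ \ u+|P_1|\big),
\]
where $|P_1|$ is the parity of the entries of $P_1$.

Suppose the record has $a+b=0$. It then names one row and one column. Take any values of $a=b$ and $u$. The value of $a$ says who owns which line, so it fixes $e_1,e_2$ and all entries of $P_1,P_2$ away from the crossing. The last component of the record fixes the crossing entry of $P_1$, and hence that of $P_2$. Exactly one string $r$ is therefore compatible with the record. It has the form $r_a+ur^*$, where adding $r^*$ flips the two crossing entries. Since $r_a=r_0+a(r_0+r_1)$, this is affine in $(a,u)$. All amplitudes are equal, so $K_\tau$ is a multiple of an attachment times the projector onto $a=b$.

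Suppose the record has $a+b=1$. The lines are parallel, and they are distinct with probability $1-1/Q$. In that case their direction reveals $a$ and $b$, and $P_1+P_2$ reveals the entries on both lines. Two strings $r$ are compatible with the record, one for each assignment of the lines to the parties, and each is compatible with exactly one value of $u$. If the two lines have different parities, these values of $u$ differ. Then $r$ is an affine function of $u$, and $K_\tau$ is a multiple of an attachment times the projector onto the revealed $(a,b)$. If the parities agree, which has probability $1/2$, the record also reveals $u$. Then $K_\tau$ projects onto the revealed $(a,b,u)$ and leaves the added qubits in a fixed state.

Repeat the protocol $R$ times. By (A1), the result has the required form except with probability at most $R/Q+2^{-R}$. Choose $R$ large and then $Q$ large.
\end{proof}

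\subsection{Adaptive measurements and phase gates}\label{m:adaptive}

Lemma~\ref{lem:cross} measures $u$ conditionally on $a+b$, but it also discloses $a$. We remove this leak by applying it to randomized codewords.

\begin{lemma}\label{lem:cond}
Let $\sigma(v)\in\F^l$ and $\ell(v)\in\F$ be linear, and let $\chi:\F^l\to\F$ be arbitrary. Then $\big(\sigma,\ \chi(\sigma)\,\ell\big)$ is accessible.
\end{lemma}

\begin{proof}
Let $N$ be a large multiple of 4. Call a word in $\F^N$ \emph{balanced} if its weight lies between $0.49N$ and $0.51N$. We first find a linear map $\Gamma:\F^l\times\F^{3N/4}\to\F^N$ with two properties.
\begin{itemize}
\item[(i)] Every nonzero argument is mapped to a word of weight greater than $0.02N$.
\item[(ii)] For every $\sigma$ and all but a fraction $\eps$ of the strings $\xi$, the word $c=\Gamma(\sigma,\xi)$ is balanced, and the rows $j$ of $\Gamma$ with $c_j=1$ are linearly independent on the last $3N/4$ columns.
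\end{itemize}
Choose $\Gamma$ uniformly at random. The binary entropy of $0.02$ is less than $0.15$, so (i) fails with probability at most $2^{l+3N/4}\,2^{-0.85N}$. For fixed $\sigma$ and $\xi\neq0$, the word $c$ is uniform and is balanced with probability $1-o(1)$. Given $c$, the rows of $\Gamma$ are independent and uniform on affine hyperplanes. The last $3N/4$ entries of a row therefore take any given value with probability at most $2^{1-3N/4}$. For balanced $c$, the rows in (ii) are thus dependent with probability at most $2^{0.51N+1-3N/4}$. Markov's inequality and a union bound over the $2^l$ values of $\sigma$ show that $\Gamma$ exists for large $N$.

By (i), $\Gamma$ is injective. Moreover, two balanced codewords with nested supports are equal, because they differ in at most $0.02N$ places. Let $S$ be the set of balanced codewords $\Gamma(\sigma',\xi')$ with $\chi(\sigma')=1$.

Write $\sigma(v)=\sigma_1(v_1)+\sigma_2(v_2)$. The protocol has three stages.
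\begin{enumerate}
\item Party $i$ adds $\xi_i\in\F^{3N/4}$ in uniform superposition. The parties attach the words $a=\Gamma(\sigma_1,\xi_1)$ and $b=\Gamma(\sigma_2,\xi_2)$, respectively. The values of $\sigma$ and $\xi=\xi_1+\xi_2$ are measured. They determine $c=a+b=\Gamma(\sigma,\xi)$.
\item For each $c'\in S$ and each $j$ with $c'_j=1$, party 1 adds a bit $u_{c',j}$ in uniform superposition, and Lemma~\ref{lem:cross} is applied to $(a_j,b_j,u_{c',j})$.
\item For each $c'\in S$, the parity $\ell(v)+\sum_{j:\,c'_j=1}u_{c',j}$ is measured.
\end{enumerate}
The string $\xi$ is uniform for every input. Hence, with probability as close to one as we wish, $c$ satisfies (ii) and all uses of Lemma~\ref{lem:cross} give good records. Fix such a record.

Up to attachments, stage 2 has measured some of the $a_j$ with $c_j=1$ and exactly those $u_{c',j}$ with $c_j=1$. All measured quantities are now linear in $v$ and in the uniform variables $\xi_1,\xi_2,u$. By (A1) and (A3), it remains to find the strings $v$ for which the outcomes can be attained.

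The value of $\sigma(v)$ is prescribed. The measured $a_j$ and $\xi$ impose no condition on $v$, since by (ii) we can match the former by a choice of $\xi_1$ and then the latter by a choice of $\xi_2$. If the support of $c'$ is not contained in that of $c$, the parity in stage 3 contains an otherwise unmeasured $u_{c',j}$ and imposes no condition. Containment occurs only for $c'=c$, and $c\in S$ exactly when $\chi(\sigma)=1$. In that case the parity prescribes $\ell(v)$. The attainable $v$ therefore form one level set of $(\sigma,\chi(\sigma)\ell)$.
\end{proof}

In Lemma~\ref{lem:cond} we may take $\sigma$ to be the entire record of a preceding parity protocol, since that record is a linear function of the bits then present. Measuring it again does nothing. Whether a parity is measured can thus depend arbitrarily on earlier outcomes, although the physical circuit is fixed. This lets us use the recursive injection of diagonal gates \cite{gc,zlc}.

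\begin{lemma}\label{lem:phase}
Let the bits of $x\in\F^t$ be divided between the parties, let $f:\F^t\to\F$, and let $\eps>0$. The gate $\ket x\mapsto(-1)^{f(x)}\ket x$ is implemented within diamond distance $\eps$ by a parity protocol, followed by $X$ measurements of the added qubits and a Pauli correction.
\end{lemma}

\begin{proof}
For sequences $s=(m_1,\dots,m_j)$ of strings in $\F^t$, define
\[
f_\emptyset=f,\qquad f_{(s,m)}(x)=f_s(x)+f_s(x+m).
\]
Each step lowers the degree of a nonconstant polynomial over $\F$, so $f_s$ is constant when $s$ has length $t$. For every $s$ of length less than $t$, party 2 adds a register $r_s$ in the state $2^{-t/2}\sum_r(-1)^{f_s(r)}\ket r$.

We measure $m_1=x+r_\emptyset$, then $m_2=x+r_{(m_1)}$, and so on up to $m_t$. To do this, go through all $s$ in order of increasing length. Apply Lemma~\ref{lem:cond} to each coordinate of $x+r_s$, under the condition that the strings revealed so far begin with $s$. The number of applications depends only on $t$, so all records are good with probability at least $1-\eps/2$ if each application is accurate enough.

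For good records, the registers that were used hold affine functions of $x$, and the others are untouched apart from attachments. By (A1), the Kraus operator is a multiple of an attachment times the sign with exponent
\[
\sum_{j=1}^t f_{(m_1,\dots,m_{j-1})}(x+m_j)=f(x)+f_{(m_1,\dots,m_t)}(x)=f(x)+\text{const}.
\]
The attachment is erased by (A2).
\end{proof}

\subsection{Proof of Lemma~\ref{lem:key}}\label{m:key}

Phase gates allow us to compute a function of $x$ into a new register. We must also erase $x$, and measuring it in the $X$ basis would leave a sign that is nonlinear in the new register. We avoid this with a perfect affine randomized encoding, a known construction \cite{ik,aik} whose short proof we include.

\begin{lemma}\label{lem:re}
For every $t$ there is a Boolean function $h$ with the following property. For every $g:\F^t\to\F$ there is a family of affine maps $T_\gamma$ on $\F^t$ such that, for each $y$, the map $\gamma\mapsto T_\gamma y$ is a bijection onto $h^{-1}(g(y))$.
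\end{lemma}

\begin{proof}
We construct $h_j$ for the functions $g$ that are the sum of an affine function and a function of $y_1,\dots,y_j$. For $j=0$, let $h_0$ be the identity on one bit and use the single map $Ty=g(y)$. For $j\ge1$, put
\[
h_j(\alpha,z,z')=\alpha\,h_{j-1}(z)+h_{j-1}(z').
\]
Write $g=y_jg_1+g_0$, where $g_0$ and $g_1$ belong to the class for $j-1$. For $\gamma_1,\gamma_2\in\F$ set
\[
\alpha=y_j+\gamma_1,\qquad \beta=g_1+\gamma_2,\qquad \beta'=g_0+\gamma_2y_j+\gamma_1g_1+\gamma_1\gamma_2 .
\]
For fixed $y$, these four triples are exactly the solutions of $\alpha\beta+\beta'=g(y)$. For fixed $\gamma_1,\gamma_2$, the function $\alpha$ is affine and $\beta,\beta'$ belong to the class for $j-1$. Take the maps $y\mapsto(\alpha,Ty,T'y)$, with $T$ and $T'$ running independently over the families for $\beta$ and $\beta'$. Finally put $h=h_t$.
\end{proof}

\textbf{Permutations.} Suppose first that $W\ket x=\ket{\pi(x)}$ for a permutation $\pi$ of $\F^t$. Each party replaces each of its bits $x_i$ by the uniform superposition over $h^{-1}(x_i)$, which is a separating isometry. Let $z$ be the resulting joint string. Apply Lemma~\ref{lem:re} to every coordinate of $\pi^{-1}$ and take the product of the families. Each $z$ can then be written uniquely as $z=T_{\gamma(z)}\,y(z)$, and $\ket x$ has been encoded as a constant times $\sum_\gamma\ket{T_\gamma\pi(x)}$.

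Party 2 adds a register $\tilde y\in\F^t$ in uniform superposition. We measure
\[
f(z,\tilde y)=\big(\gamma(z),\ \tilde y+y(z)\big),
\]
written as a bit string. For this, party 2 adds a string $o$ in uniform superposition, Lemma~\ref{lem:phase} applies the sign $(-1)^{o\cdot f(z,\tilde y)}$, and $o$ is measured in the $X$ basis. Up to the error in that lemma, an outcome $(\gamma,y_0)$ leaves the map
\[
\ket x\longmapsto\text{const}\cdot\ket{T_\gamma\pi(x)}\,\ket{\pi(x)+y_0}.
\]
Now measure $z$ in the $X$ basis, with outcome $\theta$. The resulting sign $(-1)^{\theta\cdot T_\gamma\pi(x)}$ has an exponent that is affine in $\pi(x)$. Both this sign and the shift by $y_0$ are therefore known Pauli operators on the remaining register.

The intermediate Pauli correction from Lemma~\ref{lem:phase} can be postponed, since it only flips later outcomes and changes the final correction. All local isometries are separating and can be applied first. What follows them is a stabilizer operation.

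\textbf{General separating isometries.} We reduce to permutations by coherent state exchange \cite{ltw}. Let $\phi_x=W\ket x$, and choose $g$ with $g(y)=x$ on the support of $\phi_x$. After adding a flag qubit to $Y$, we have a basis state $\ket\perp$ outside all these supports. Party 2 adds an output register in the state $\ket\perp$ and, for every string $x$, $R$ further registers in the state
\[
\mu_x=R^{-1/2}\sum_{i=1}^R\phi_x^{\otimes i}\otimes\ket\perp^{\otimes(R-i)}.
\]
Controlled on the input $x$, shift the output register and the registers of $\mu_x$ cyclically by one place to the left. This maps $\ket\perp\otimes\mu_x$ to $\phi_x\otimes\mu_x'$, where $\mu_x'$ is the same sum over $0\le i<R$. Thus $\|\mu_x'-\mu_x\|=\sqrt{2/R}$. Next add $g(y)$ to the input register, which resets it to zero.

Both operations permute basis states. Since the $\phi_x$ are orthogonal, the result is within $\sqrt{2/R}$ in operator norm of $W$ tensored with a fixed state. Apply the permutation case and discard that state. This proves Lemma~\ref{lem:key}. \qed

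\subsection{From filters to separating circuits}\label{m:circuit}

We use two published results.

\emph{Instantaneous measurement} (Ref.~\cite{vaidman} and Ref.~\cite{beigi}, Sect.~III). For every POVM on two qubit registers $B,M$ and every $\delta>0$, there are a pure state on further qubit registers $B'M'$, POVMs on $BB'$ and on $MM'$, and a function of their two outcomes, whose distribution is within $\delta$ in total variation of that of the given POVM for every state of $BM$.

\emph{Sequential realization} \cite{kw,cdp}. Consider a channel from $I_1\cdots I_L$ to $O_1\cdots O_L$ such that, for each $j$, the first $j$ outputs do not depend on the inputs after $I_j$. It is obtained by applying isometries $V_j:M_{j-1}\otimes I_j\to O_j\otimes M_j$ in turn and discarding $M_L$. Here $M_0=\mathbb C$ and all $M_j$ are finite dimensional.

\begin{proof}[Proof of Lemma~\ref{lem:sep}]
Apply the first result to a measurement that distinguishes the orthonormal vectors $V\ket x$. By adding local qubits to the shared state $\eta$, we may take both local POVMs to be measurements in orthonormal bases. Let $U$ and $U'$ map the computational bases to these bases, and let $g$ be the function of the outcomes. The vector $(U\otimes U')^\dagger(V\ket x\otimes\eta)$ has weight at least $1-\delta$ on $g^{-1}(x)$. Let $W\ket x$ be its normalized restriction to that set. Then $W$ is separating, and the error in operator norm is at most $\sqrt{2\delta\dim X}$.
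\end{proof}

A \emph{feed-forward circuit} is a finite directed acyclic graph whose vertices are gates and whose edges are wires. Each wire carries a qubit register and has a delay $j\ge0$. Every gate acts once per step, and a wire with delay $j$ leads from its source at step $k$ to its target at step $k+j$. One wire brings in $I_k$, and the wires that leave the circuit go to a memoryless readout. We show that $\Phi$ is approximated by such a circuit with separating gates.

We may assume that $d$ and $d'$ are powers of two, by embedding the systems in qubit registers and composing with memoryless channels that undo the embeddings. The restriction of $\mathbb E_1\Phi$ to $\mathfrak B_{[1,L]}$ describes the filter started at step 1 with a blank past. By causality it has a sequential realization $V_1,\dots,V_L$, and we can enlarge the $M_j$ to qubit registers.

Apply Lemma~\ref{lem:sep} with error $\eps'$ for $j=1,\dots,L$ in turn. At stage $j$ the incoming memory is $M_{j-1}M'_1\cdots M'_{j-1}$. The isometry to be approximated first applies the unitary $U'_{j-1}$ from the previous stage, if $j>1$, and then applies $V_j$. Its output is split between $O_j$ and $M_jM_1'\cdots M'_{j-1}$. We obtain separating isometries $W_j$, each with an output part $O_jB_j'$ and a memory part. Running $W_1,\dots,W_L$, applying $U_j$ to each output part and keeping $O_j$ reproduces the $L$-step channel within diamond distance $2L\eps'$.

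The circuit consists of the following gates.
\begin{enumerate}
\item A coin gate prepares $\sqrt{1-p}\,\ket{0}^{\otimes L}+\sqrt p\,\ket{1}^{\otimes L}$. Its qubits travel to a routing gate with delays $0,\dots,L-1$.
\item At step $k$ the routing gate receives $I_k$ and the coins $c_k,\dots,c_{k-L+1}$. Let $j_k$ be the least $j$ with $c_{k-j+1}=1$, or $L$ if there is none. The gate moves $I_k$ into slot $j_k$ of $L$ slots, fills the other slots with $\ket0$, and passes the coins to the readout.
\item For each $j$, the gate $W_j$ receives slot $j$ and, if $j>1$, the memory part of $W_{j-1}$ with delay one. All output parts, and the memory part of $W_L$, go to the readout.
\end{enumerate}
All these gates are separating. The readout measures the coins, applies $U_{j_k}$ to the output part of $W_{j_k}$, and keeps the $d'$-level factor.

The coins act only as controls, so they behave as independent classical bits. Except with probability $p(m+w)+(1-p)^L$, the last coin equal to 1 up to step $w$ occurs at a step $s$ with $w-L<s\le-m$. In that event the chain $W_1,W_2,\dots$ begun at step $s$ receives $I_s,\dots,I_w$ and supplies all outputs in $[1,w]$. It realizes $\mathbb E_s\Phi$ on this window within $2L\eps'$. The filter $\Phi'$ of the circuit therefore satisfies
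\begin{equation}
D_w(\Phi,\Phi')\le\delta_w(m)+2p(m+w)+2(1-p)^L+2L\eps' .
\label{eq:budget}
\end{equation}
The last three terms are made as small as desired by choosing $p$, then $L$, then $\eps'$.

\subsection{From separating circuits to Bell measurements}\label{m:relay}

Consider the following device, which we call a \emph{relay} of size $n$. At step $k$ a memoryless encoder emits three $n$-qubit registers $F_k,G_k,Y_k$. The qubits of $G_{k-1}$ and $F_k$ are measured pairwise in the Bell basis. A memoryless readout receives $Y_k$ and the Bell outcomes of the last $n$ steps. We show that relays approximate every feed-forward circuit with separating gates.

By inserting identity gates that merge two wires into one, we may assume that each gate has at most two incoming wires. A missing wire is treated as a register of zero qubits. We assign a separating encoding to each wire, working backward through the graph. Wires that go to the readout get the identity. Once the outgoing wires of a gate $W$ have encodings, with tensor product $E_{\rm out}$, apply Lemma~\ref{lem:key} to the separating isometry $E_{\rm out}W$. This gives encodings $E_1,E_2$ of the incoming wires and a stabilizer operation $\mathcal C$ with
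\[
\|\mathcal C\circ(E_1\otimes E_2)-E_{\rm out}W\|_\diamond\le\eps''.
\]
Replace every gate by its operation $\mathcal C$, and apply the encoding of the input wire to $I_k$. The encoding of a missing wire is a fixed state, prepared afresh at each step. The outputs in $[1,w]$ depend on a finite number of gate applications, and this number is fixed by the original graph. Adding up their errors shows that the change in $D_w$ tends to zero with $\eps''$.

Next, split all delays into unit delays and replace each delayed qubit by teleportation. At step $k-1$ the qubit is placed in $G_{k-1}$. At step $k$ a Bell pair is prepared, one half is placed in $F_k$, and the other half takes over the role of the delayed qubit. This introduces a Pauli error determined by the Bell outcome.

Finally, omit all Pauli corrections. A known Pauli error on the input of a stabilizer operation flips its outcomes in a known way and leaves a known Pauli error on its output. By induction along the graph, the error on each wire is a fixed function of the measurement and Bell outcomes upstream of it. The graph is finite and acyclic, so these outcomes come from a bounded number of recent steps.

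No gate now depends on an outcome, and no qubit is kept from one step to the next except through $G$. All gates and measurements of one step thus form a single memoryless encoder. It places the output wires in $Y_k$. It transmits each of its own measurement outcomes $b$ through a spare pair of qubits, with $\ket0$ in $G_{k-1}$ and $\ket b$ in $F_k$, whose Bell outcome contains $b$. For large enough $n$ the readout has all the outcomes it needs. It removes the Pauli error from $Y_k$ and then acts as the readout of the circuit.

\subsection{Realization with beam splitters and delay lines}\label{m:optics}

The network $\mathcal R_n$ implements a relay of size $n$ exactly. We use Gottesman--Kitaev--Preskill states \cite{gkp} with compactly supported peaks. Let $\delta=1/5$. Choose a nonzero smooth function $\varphi$ supported in $(-\delta,\delta)$. Choose also a nonzero smooth periodic function $\sum_lc_le^{-il\theta}$ supported within $\delta\sqrt\pi$ of $2\pi\mathbb Z$. Define the wave functions
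\[
\psi_j(q)=\sum_{l\equiv j\ (\mathrm{mod}\ 2)}c_l\,\varphi(q-l\sqrt\pi),\qquad j=0,1 .
\]
They have finite energy, and $\psi_j$ is supported within $\delta$ of $(2\mathbb Z+j)\sqrt\pi$. The Fourier transform of $\psi_0+(-1)^j\psi_1$ is
\[
\hat\varphi(p)\sum_lc_le^{-il(\sqrt\pi p+j\pi)},
\]
which is also supported within $\delta$ of $(2\mathbb Z+j)\sqrt\pi$. In particular $\psi_0\perp\psi_1$ and $\psi_0+\psi_1\perp\psi_0-\psi_1$, so $\psi_0$ and $\psi_1$ have equal norms. After normalization they encode a qubit.

The encoder writes each qubit of $F_k,G_k,Y_k$ into one mode in this way. The modes of $Y_k$ pass straight through. Each lane receives one qubit of $G$ in its delayed mode and one qubit of $F$ in its fresh mode. The spare interferometer ports receive finite-energy states with position support in $(-\delta/n,\delta/n)$.

After the beam splitter and the phase shift, the two modes of a lane have positions $(q_G-q_F)/\sqrt2$ and $(p_G+p_F)/\sqrt2$. The position of each of the $n$ parts, multiplied by $\sqrt{2n}$, equals $q_G-q_F$ or $p_G+p_F$ up to an error of at most $\sqrt2\,\delta$. On encoded qubits these two quantities lie within $2\delta$ of $\sqrt\pi\,\mathbb Z$, and $(2+\sqrt2)\delta<\sqrt\pi/2$.

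The readout measures the position of each part that it receives, rescales it, and keeps only the parity of the nearest multiple of $\sqrt\pi$. All $n$ parts give the same parity with certainty. By the support properties above, the two parities of a lane are the eigenvalues of $Z\otimes Z$ and $X\otimes X$ on the encoded qubits, written as bits. This is the Bell measurement, delivered to $n$ consecutive readouts. Together with Eq.~\eqref{eq:budget} and Sect.~\ref{m:relay}, it proves the first assertion of the Universality Theorem.

The construction depends on $\Phi$ only through its $L$-step channel, and $L$ depends only on $m,w,\eps$. The causal $L$-step channels form a compact set. At the price of an arbitrarily small extra error, we may replace this channel by an element of a fixed finite net. A relay can simulate every smaller relay, so the largest size needed on the net serves all $\Phi$. This proves the second assertion.

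\subsection{Stability and the spring Hamiltonian}\label{m:spring}

\begin{proof}[Proof of Lemma~\ref{lem:stable}]
Start the reservoir at a step $s<-m$. Each outgoing quadrature in the window $[1,w]$ is a linear combination of ancillary and initial quadratures, with coefficients that decay exponentially with the delay. The encoder has a finite-dimensional input, so the ancillas have uniformly bounded second moments. By the triangle inequality for root mean squares, the outgoing modes have uniformly bounded energy. For the same reason, the contribution from before step $-m$ tends to zero in root mean square as $m\to\infty$, uniformly in $s$ and in the input state.

This contribution commutes with the remaining one. Hence the output characteristic functions for two starting times before $-m$, and any two fixed initial states, differ by $o(1)$ at each point, uniformly in the input. States of bounded energy on finitely many modes form a compact set in trace norm, and characteristic functions separate them. The output states therefore differ by $o(1)$ in trace norm, again uniformly.

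It follows that the input operator corresponding to a given local output observable converges in norm as $s\to-\infty$, to a limit in $\mathfrak A_{\mathbb Z}$ that is independent of the initial state. The limiting map is unital, completely positive, causal and time invariant.
\end{proof}

We now prove the last assertion of the theorem. One step of $\mathcal R_n$ acts on annihilation operators by a unitary matrix $\mathbf U$. Add an idle second network with matrix $\mathbf U^\top$, whose reservoir block is also nilpotent. Let $\mathbf X$ exchange the two networks, and put
\[
\mathbf W=\tfrac{1+i}2\,\mathbf 1+\tfrac{1-i}2\,\mathbf X,\qquad
\tilde{\mathbf U}=\mathbf W(\mathbf U\oplus\mathbf U^\top)\mathbf W^{-1}.
\]
The matrix $\mathbf W$ mixes each mode only with its twin. On the reservoir it is a change of basis, and on the ancillas it can be absorbed into the encoder and readout. Thus $\tilde{\mathbf U}$ realizes every filter that $\mathbf U$ does. Since $\mathbf W$ is symmetric and $\mathbf W^2=\mathbf X$, the unitary $\tilde{\mathbf U}$ is symmetric. Hence $\tilde{\mathbf U}=e^{-i\boldsymbol\Theta}$ for a real symmetric matrix $\boldsymbol\Theta$.

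Let $\omega$ be a large multiple of $2\pi$ and put $\boldsymbol\Omega=\omega\mathbf 1+\boldsymbol\Theta$. The matrix $\boldsymbol\Omega^2$ is symmetric with positive row sums, so it has the form $\boldsymbol\Delta_\omega^2+\mathbf L$ with real couplings. In the quadratures $\sqrt\omega\,\mathbf q$ and $\mathbf p/\sqrt\omega$, the Hamiltonian \eqref{eq:ham} generates in unit time the matrix
\[
\begin{pmatrix}\cos\boldsymbol\Theta&\omega\boldsymbol\Omega^{-1}\sin\boldsymbol\Theta\\
-\omega^{-1}\boldsymbol\Omega\sin\boldsymbol\Theta&\cos\boldsymbol\Theta\end{pmatrix}.
\]
As $\omega\to\infty$ this tends to the symplectic matrix of $\tilde{\mathbf U}$. For large $\omega$ we therefore have $\rho(\mathbf A)<1$, and the reservoir energy is bounded uniformly in $\omega$, in time and in the input.

The outgoing modes in $[1,w]$ arise from the reservoir at step $-n$ and from finitely many ancillas through a Gaussian unitary. Up to a phase, this unitary converges strongly to that of the network $\tilde{\mathbf U}$. The convergence is uniform on states of bounded energy, even with a reference system, because such states are uniformly close to their truncations at a finite photon number. In the limiting network, the outputs in $[1,w]$ do not depend on the reservoir at step $-n$. The two filters thus approach each other in $D_w$. Only finitely many encoders occur on the net of Sect.~\ref{m:optics}, so one value of $\omega$ serves them all. This completes the proof of the Universality Theorem. \qed

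\subsection{Proof of Proposition~\ref{prop:nogo}}\label{m:nogo}

(a) Let $I_0$ be half of a Bell pair. Take a readout for the identity and a readout for the delay. They act on different modes at steps 0 and 1, so we can apply the first at step 0 and the second at step 1. Let $P_0$ and $P_1$ project onto the Bell state of the reference with $O_0$ and with $O_1$. Since $\|P_0+P_1\|=3/2$, one of the two fidelities is at most $3/4$. The corresponding readout has $D_1\ge1/2$.

(b) Write $D_1=2\nu^2$, so that each reported photon number is wrong with probability at most $\nu^2$. Put all inputs except $I_0$ in the vacuum. Let $M$ and $N$ be the POVM elements, on the full Fock space of $I_0$, for the events that $n_0=1$ is reported at step 0 and at step 1.

All maps before the readout are Gaussian, so a displacement $D(\alpha)$ of the input displaces the outgoing modes. Hence $N_\alpha=D(\alpha)^\dagger ND(\alpha)$ is also obtained from a measurement on the modes leaving at step 1, and it is jointly measurable with $M$. We can therefore write $N_\alpha=N'+N''$ with $0\le N'\le M$ and $0\le N''\le1-M$. The Cauchy--Schwarz inequality gives
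\[
|\bra0N_\alpha\ket1|\le\sqrt{\bra0M\ket0}+\sqrt{\bra1(1-M)\ket1}\le2\nu .
\]
For real $\alpha$, let $f(\alpha)=\bra0N_\alpha\ket0$. Then $f'(\alpha)=2\,\mathrm{Re}\,\bra0N_\alpha\ket1$ and $f(0)\le\nu^2$, so $f(1)\le\nu^2+4\nu$. On the other hand $\|(1-N)\ket1\|\le\nu$, which gives
\[
\sqrt{f(1)}\ge|\bra1ND(1)\ket0|\ge e^{-1/2}-\nu .
\]
The two bounds are incompatible for $\nu\le0.07$. Hence $D_1>2(0.07)^2>0.009$. \qed

\end{document}
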